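# Teacher Size in Worst-class Distillation of Linear Students

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher is ideal for robust distillation if the worst-class loss computed from its predictions is close to the true one. We determine, up to polylogarithmic factors, how many bits such a teacher needs in the worst case. Our setting has cross-entropy loss, $m\ge3$ classes, a known input distribution, and students that are linear in $d$ features with logits bounded by a suitable polylogarithm. The teacher is fixed before the student class is chosen, and $d$ and $1/\varepsilon$ exceed polylogarithmic thresholds.

For accuracy $\varepsilon$ in the average loss, $\tilde O(md)$ bits suffice, which is the size of one student. For the worst-class loss with equal class priors, the answer is $\tilde\Theta(m^2d/\varepsilon^2)$. The lower bound holds for every teacher architecture and student algorithm, even with unlimited unlabeled data, and a one-hot validation label contributes at most one bit towards it. We also give matching bounds for the balanced objective and for the trade-off between balanced and worst-class loss.

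## 1 Introduction

One teacher is often reused to train many students. Wang et al. [1] ask what this teacher must provide when the students are judged on their worst class. They call a teacher ideal when the distilled robust objective is close to the true one. Their Theorem 2 bounds the difference by a per-class $L_1$ distance between the teacher and the conditional-class probabilities.

That condition asks the teacher to reproduce the whole labeling rule, however simple the students are. For the average loss much less is needed. A linear student sees the labels only through $md$ moments, so a teacher of about the student's size can serve every linear student. One might hope to weaken the condition of [1] in the same way for worst-class performance.

We show how far this can go. A teacher whose size is independent of the complexity of the labeling rule always exists. In the worst case, however, it must be about $m/\varepsilon^2$ times as large as a student.

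| Student objective | Class priors | Teacher bits for accuracy $\varepsilon$ |
|---|---|---|
| Standard | arbitrary | $\tilde O(md)$ |
| Balanced | within a factor 2 of each other | $\tilde\Theta(md/\varepsilon^2)$ |
| Robust | equal | $\tilde\Theta(m^2d/\varepsilon^2)$ |
| Trade-off, $\alpha\le\varepsilon/\mathrm{polylog}$ | equal | $\tilde O(md)$ |
| Trade-off, $\alpha\ge\varepsilon\cdot\mathrm{polylog}$ | equal | $\tilde\Theta(\alpha^2m^2d/\varepsilon^2)$ |

*Table 1: Worst-case teacher size under the assumptions of Theorem 3, with polylogarithmically bounded logits. Tildes hide powers of $\log(m/\varepsilon)$.*

Our contributions, all for cross-entropy and bounded linear students, are as follows.

(i) We construct ideal teachers of the sizes in Table 1. For arbitrary priors, the size grows only logarithmically with the class imbalance (Theorem 2).

(ii) We prove the lower bounds in Table 1 for every procedure that fixes the teacher before the student class. They hold even if the student only has to find a near-optimal model, and even if it receives class multipliers tuned on the true distribution (Theorem 3).

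(iii) We show that a teacher of any size can need $2^{\Omega(\sqrt d)}$ statistical queries, or exponentially small tolerance, to support worst-class excess loss of order $d^{-1/4}$. This result uses logits of size $O(d\log(md))$ (Theorem 4).

**Related Work.** *Teachers in distillation:* Menon et al. [2] and Dao et al. [3] relate the student's average risk to the teacher's probability error. Lukasik et al. [4] document harm to individual classes, and [1, 5] give robust student objectives. These works do not determine how large the teacher must be.

*Sketching:* The closest lower bounds we know are the $\tilde\Omega(d/\varepsilon^2)$-bit bounds of Li, Wang and Woodruff [6] for subspace sketches, and of Dexter, Drineas and Khanna [7] for relative approximation of binary logistic loss. From [6] we borrow the idea of hiding random signs in middle-degree Fourier coefficients, which gives our factor $\varepsilon^{-2}$. In those problems the inputs are hidden and the decoder must report loss values. Here the input distribution is public, which makes the average loss cheap, and the decoder only returns a near-minimizer. Our new ingredient is a construction that forces this near-minimizer to decode the labels and yields the factor $m^2$.

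*Multiaccuracy and simulation:* Our upper bound uses the boosting argument of the regularity lemma [8] and multiaccuracy [9]. For equal priors, its overhead $\tilde O(m/\varepsilon^2)$ is known from the simulation of auxiliary inputs [10], where a lower bound is also proved for a class of black-box constructions. We modify the potential to handle unequal priors, and our size lower bound needs no black-box restriction. Fixing a predictor before its downstream task is the viewpoint of omniprediction [11]. Theorem 4 combines our construction with the standard parity argument for statistical queries [12, 13].

## 2 Problem Setup

Let $\mathcal X$ be a finite set, whose size enters none of our bounds. A distribution $D$ on $\mathcal X\times[m]$ has marginal $\mu$, conditional-class probabilities $\eta_y(x)$, priors $\pi_y>0$ and class-conditional distributions $D_y$. Write $Z=\max_y1/\pi_y$. Logarithms are natural unless a base is shown.

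**Learning objectives.** The loss is $\ell(y,z)=A(z)-z_y$, where $A(z)=\log\sum_je^{z_j}$. For a scorer $f:\mathcal X\to\mathbb R^m$, let $\phi_y(f)=\mathbb E_{D_y}\ell(y,f(x))$. The objectives of [1] are

$$
L^{\rm std}=\sum_y\pi_y\phi_y,\qquad L^{\rm bal}=\frac1m\sum_y\phi_y,\qquad L^{\rm rob}=\max_y\phi_y,
$$

and $L^{\rm tdf}=(1-\alpha)L^{\rm bal}+\alpha L^{\rm rob}$ for $\alpha\in[0,1]$.

**Students.** Given features $\psi:\mathcal X\to\mathbb R^d$, let $V$ be the space of scorers $x\mapsto U\psi(x)$ with $U\in\mathbb R^{m\times d}$. We use the norm $\|f\|=\max_{x,y}|f_y(x)|$ and write $V_B$ for the ball of radius $B\ge1$. Losses on $V_B$ lie in $[0,H]$, where $H=2B+\log m$.

A *student class* is a nonempty compact convex set $\mathcal F\subseteq V_B$. Specifying one student to accuracy $\varepsilon$ takes $O(N)$ bits, where

$$
N=md\log(3B/\varepsilon).
$$

We call $(\mathcal X,\mu,\pi,\psi,B)$ the *context*. It is known to all parties, as are the objective and $\varepsilon$.

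**Ideal teachers.** A teacher $p$ maps $\mathcal X$ to probability vectors on $[m]$, with $\mathbb E_\mu p_y>0$ for all $y$. For an objective $L$, the distilled objective $L_p$ replaces $\eta_y$ by $p_y$ and $\pi_y$ by $\mathbb E_\mu p_y$.

A *$b$-bit teacher family* is a set of at most $2^b$ teachers, such as an architecture with $b$ bits of parameters. It is *$\varepsilon$-ideal* for $L$ if, for every $D$ with marginal $\mu$ and priors $\pi$, some member satisfies

$$
\sup_{f\in V_B}|L_p(f)-L(f)|\le\varepsilon .
$$

**Distillation protocols.** Our lower bounds apply to a more permissive model. A *$(b,n^{\rm val},a)$-protocol* has three stages, with shared randomness and unlimited computation.

1. An encoder sees $D$ and $n^{\rm val}$ i.i.d. labeled validation examples. It outputs a $b$-bit message, which plays the role of the teacher.
2. A student class $\mathcal F$ is revealed. An adviser who sees everything outputs $a$ further bits.
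3. The student sees $\mathcal F$, both messages and the validation examples. It outputs $f\in\mathcal F$.

The protocol has *excess* at most $\varepsilon$ if $\mathbb E\,L(f)\le\min_{\mathcal F}L+\varepsilon$ for every $D$ consistent with the context and every $\mathcal F$.

An $(\varepsilon/2)$-ideal $b$-bit family gives a $(b,0,0)$-protocol with excess at most $\varepsilon$, since the student can minimize $L_p$ over $\mathcal F$.

## 3 Constructing an Ideal Teacher

We build the teacher by repeatedly correcting one class on one test function. With an ordinary softmax, the usual analysis makes progress proportional to that class's prior. To avoid this, we change the normalization.

For $\xi:\mathcal X\to\mathbb R^m$, set

$$
\bar p_y(x)=\exp\big(\xi_y(x)-\pi_y\nu(x)\big),\qquad p_y(x)=\pi_y\bar p_y(x),\tag{1}
$$

where $\nu(x)$ is the unique number for which $\sum_yp_y(x)=1$. For equal priors this is the usual softmax. Write $\bar\eta_y=\eta_y/\pi_y$.

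> **Algorithm 1: Prior-balanced Teacher Boosting**
>
> **Inputs:** $D$, accuracy $\delta\in(0,1]$, and a finite set $\mathcal U$ of tests $\mathcal X\to[0,1]$ containing the constant 1.
>
> Start from $\xi=0$. Repeatedly apply the first rule that is applicable:
>
> 1. If $\mathbb E_\mu\bar p_y>2$ for some $y$, subtract $\delta/4$ from $\xi_y$.
> 2. If $s\,\mathbb E_\mu[(\bar\eta_y-\bar p_y)u]>\delta$ for some $y$, $u\in\mathcal U$ and $s\in\{\pm1\}$, add $s\delta u/4$ to $\xi_y$.
>
> **Output:** the teacher (1), once neither rule applies.

**Lemma 1.** *Algorithm 1 stops after at most $8\delta^{-2}\sum_y\log(1/\pi_y)$ updates. For all $y$ and $u\in\mathcal U$, its output satisfies*

$$
\left|\frac{\mathbb E_\mu[p_yu]}{\mathbb E_\mu p_y}-\mathbb E_{D_y}u\right|\le2\delta .
$$

Taking student losses as the tests gives part (iii) of the next theorem. Proofs are in Appendix A.

**Theorem 2 (Sufficient teacher size).** *For every context and $\varepsilon\in(0,1]$, there are $\varepsilon$-ideal teacher families with the following numbers of bits.*

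*(i) For $L^{\rm std}$: $O(N)$.*

*(ii) For $L^{\rm bal}$: $O\big(NH^2\varepsilon^{-2}\log(2Z)\big)$.*

*(iii) For $L^{\rm rob}$, and simultaneously every $L^{\rm tdf}$: $O\big(NH^2\varepsilon^{-2}\sum_y\log(1/\pi_y)\big)$.*

*(iv) For $L^{\rm tdf}$ with equal priors: $O(N)$ if $\alpha\le\varepsilon/(2H)$, and $O\big(NH^2\alpha^2\varepsilon^{-2}m\log m\big)$ otherwise.*

## 4 Theoretical Analysis

**Can a smaller teacher suffice?** Our main result shows that parts (ii)–(iv) cannot be improved in general by more than polylogarithmic factors when $B$ and $\log Z$ are polylogarithmic.

**Theorem 3 (Necessary teacher size).** *There are absolute constants $c,C>0$ for which the following holds. Let $m\ge3$, $\varepsilon\in(0,1/2]$ and $\Lambda=\lceil\log_2(m/\varepsilon)\rceil$. Suppose that $d\ge C\Lambda^2$, $B\ge C\Lambda^3$ and $a\le c\,md$.*

*(i) For every $\alpha\in[C\Lambda\varepsilon,1]$, there is a context with equal priors in which every $(b,n^{\rm val},a)$-protocol with excess at most $\varepsilon$ for $L^{\rm tdf}$ satisfies*

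$$
b+n^{\rm val}\ \ge\ c\,\frac{\alpha^2m^2d}{\Lambda^2\varepsilon^2}.
$$

*The case $\alpha=1$ is $L^{\rm rob}$.*

*(ii) If $C\Lambda\varepsilon\le1$, there is a context with $\max_y\pi_y\le2\min_y\pi_y$ in which every $(b,n^{\rm val},a)$-protocol with excess at most $\varepsilon$ for $L^{\rm bal}$ satisfies*

$$
b+n^{\rm val}\ \ge\ c\,\frac{md}{\Lambda^2\varepsilon^2}.
$$

The hard student classes are linear heads on class-specific linear projections of the features, with every weight free in a symmetric interval.

**Where do the factors come from?** We pair up classes and move label probability between the two members of each pair. For the hard students, this changes the two losses by opposite amounts. The standard objective is unaffected, but the maximum is affected.

The student must make about $md$ binary choices that determine where its errors on one pair fall. The teacher does not know which of about $m$ pairs this will be. It also does not know which of about $\varepsilon^{-2}$ overlapping regions will contain the errors. We make the right choices independent across all these possibilities.

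**What does the validation set buy?** Wang et al. [1] compare teacher-labeled and one-hot validation sets. The first kind is free in our model, because the student knows $\mu$. Each example of the second kind counts as one bit in Theorem 3. The adviser can also supply $m$ class multipliers, each with $\Omega(d)$ bits of precision, without changing the bound.

With equal priors, Hoeffding's inequality and a net show that $O(NH^2/\varepsilon^2)$ labeled examples per class estimate every $\phi_y$ uniformly on $V_B$. For polylogarithmic $B$ this is $\tilde O(m^2d/\varepsilon^2)$ examples in total. A reusable robust teacher therefore needs roughly one bit for each labeled example it replaces.

**How much robustness comes for free?** With equal priors, a student-sized teacher suffices for $\alpha\le\varepsilon/(2H)$. At $\alpha=C\Lambda\varepsilon$, the requirement is already $\Omega(m^2d)$. The size thus jumps by a factor of about $m$ across a polylogarithmic window, and then grows as $\alpha^2$.

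**Can a good teacher be trained efficiently?** A statistical query of tolerance $\tau$ returns the mean under $D$ of a chosen $[-1,1]$-valued function, with adversarial error at most $\tau$. For the standard objective, estimates of $md$ moments are all the student needs. The other objectives can be much harder.

**Theorem 4 (Training cost).** *There are absolute constants $c,C>0$ for which the following holds. Let $m\ge3$, $d\ge C\log m$ and $n=\lfloor\sqrt d/2\rfloor$. Let $k\le n$ be a positive multiple of 4, and let $B\ge C(k^2+\log m)\log(mk)$.*

*Consider protocols with unlimited $b$ and with $n^{\rm val}+a\le c\,md$. Suppose the encoder sees neither $D$ nor the validation set, and instead makes $q$ adaptive statistical queries of tolerance $\tau$. There is a context with equal priors in which excess at most $c/\sqrt k$ for $L^{\rm rob}$ requires*

$$
q/\tau^2\ \ge\ \tfrac1{32}\tbinom nk .
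$$

*The same holds for $L^{\rm bal}$ in a context whose priors are within a factor 2 of each other.*

Taking $k$ near $n/2$ gives the bound $2^{\Omega(\sqrt d)}$ stated in the introduction.

**Scope.** These are worst-case results for cross-entropy, the loss in the student guarantee of [1]. We make no claim about 0-1 error. The hard student classes have no free intercepts, so they lie outside the self-distillation assumptions of that guarantee. The order of the stages also matters: an encoder that knows $\mathcal F$ can send a near-optimal student in $O(N)$ bits. Our bounds measure the cost of a teacher that is accurate for all students at once, or that can be reused across student classes. The exact logarithmic factors remain open.

## A Proofs

### A.1 Proof of Lemma 1

All expectations are under $\mu$. Consider the nonnegative potential

$$
\Psi(\xi)=\mathbb E\sum_y\Big[\bar\eta_y\log\frac{\bar\eta_y}{\bar p_y}-\bar\eta_y+\bar p_y\Big].
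$$

At $\xi=0$ we have $\bar p_y=1$. Since $\mathbb E\bar\eta_y=1$ and $\bar\eta_y\le1/\pi_y$, it follows that $\Psi(0)\le\sum_y\log(1/\pi_y)$.

Substituting (1) and using $\sum_y\pi_y\bar\eta_y=1$ gives

$$
\Psi(\xi)=\text{const}+\mathbb E\Big[-\sum_y\bar\eta_y\xi_y+\nu+\sum_ye^{\xi_y-\pi_y\nu}\Big].
$$

The integrand is convex in $\nu$, with derivative $1-\sum_y\pi_ye^{\xi_y-\pi_y\nu}$. The normalizer in (1) therefore minimizes it. We may thus bound the potential after an update by keeping the old $\nu$.

Since $e^t\le1+t+t^2$ for $|t|\le1$, adding $s\delta u/4$ to $\xi_y$ changes $\Psi$ by at most

$$
-\frac{s\delta}4\,\mathbb E[(\bar\eta_y-\bar p_y)u]+\frac{\delta^2}{16}\,\mathbb E\bar p_y .
$$

Under rule 1, $u=1$ and $s=-1$, so this is at most $-\frac\delta4(\frac34\mathbb E\bar p_y-1)\le-\delta/8$. Under rule 2, $\mathbb E\bar p_y\le2$, so it is at most $-\delta^2/4+\delta^2/8$. Every update therefore lowers $\Psi$ by at least $\delta^2/8$, which bounds the number of updates.

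At termination, $|\mathbb E[\bar p_yu]-\mathbb E_{D_y}u|\le\delta$ for every test. In particular $|\mathbb E\bar p_y-1|\le\delta$. The ratio $\mathbb E[\bar p_yu]/\mathbb E\bar p_y$ lies in $[0,1]$, so it differs from $\mathbb E[\bar p_yu]$ by at most $\delta$. The claim follows. ∎

### A.2 Proof of Theorem 2

A ball of radius $B$ in a normed space of dimension at most $md$ contains a $t$-net of size at most $(1+2B/t)^{md}$. Fix an $(\varepsilon/16)$-net $\mathcal N$ of $V_B$. In the sup norm, $A$ is 1-Lipschitz and $\ell(y,\cdot)$ is 2-Lipschitz.

In each use of Algorithm 1 below, we add the constant test, and one update can be recorded in $O(N)$ bits. We call the list of updates the *transcript*. It determines the output teacher.

We use two further observations.

*Representatives.* Suppose each $D$ consistent with the context receives a $b$-bit code, and distributions with equal codes have objectives within $\varepsilon$ on $V_B$. Choosing one such $\eta$ for each code that occurs gives an $\varepsilon$-ideal family.

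*Linear codes.* For a probability vector $\beta$, the functional $M_\beta(f)=\sum_y\beta_y\mathbb E_{D_y}f_y$ has dual norm at most 1 on $V$. Record its nearest point in an $\varepsilon/(4B)$-net of the dual unit ball. This takes $O(N)$ bits, and functionals with equal codes agree within $\varepsilon/2$ on $V_B$.

**(i)** We have $L^{\rm std}(f)=\mathbb E_\mu A(f)-M_\pi(f)$. The first term is fixed by the context, so the linear code suffices.

**(ii)** Let $w=\frac1m\sum_y\bar\eta_y$, so that $0\le w\le Z$ and $\mathbb E_\mu w=1$. With $\beta$ uniform,

$$
L^{\rm bal}(f)=\mathbb E_\mu[wA(f)]-M_\beta(f).
$$

Run Algorithm 1 on the two-class problem whose first class has conditional probability $w/(2Z)$. Its priors are $1/(2Z)$ and $1-1/(2Z)$. Use the tests $(A(f)+B)/H$ for $f\in\mathcal N$, and take $\delta=\varepsilon/(16H)$.

For equal transcripts, the values of $\mathbb E_\mu[wA(f)]$ differ by at most $4\delta H+\varepsilon/8\le\varepsilon/2$ on $V_B$. The transcript and the linear code together form the required code.

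**(iii)** Use the tests $\ell(y,f)/H$ for $y\in[m]$ and $f\in\mathcal N$, with $\delta=\varepsilon/(4H)$. Every distilled per-class loss is within $2\delta H+\varepsilon/4\le\varepsilon$ of the true one on $V_B$. Averages and maxima inherit this bound. The family consists of the teachers given by all transcripts of the length allowed in Lemma 1.

**(iv)** With equal priors $L^{\rm bal}=L^{\rm std}$, so the linear code determines it within $\varepsilon/2$. If $\alpha\le\varepsilon/(2H)$, this suffices, because $0\le L^{\rm rob}\le H$.

Otherwise append the transcript from (iii), run with $\delta=\varepsilon/(16\alpha H)$. For equal transcripts, the values of $\alpha L^{\rm rob}$ differ by at most $\alpha(4\delta H+\varepsilon/4)\le\varepsilon/2$. ∎

### A.3 The Hard Instances

The construction has two variants. Variant I is for $L^{\rm tdf}$ with a given $\alpha\in(0,1]$. Variant II is for $L^{\rm bal}$.

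**Parameters.** Fix integers $n\ge k\ge4$ with $4\mid k$, and reals $R\ge6$ and $\gamma\in(0,1/3]$. Assume that

$$
1+4\lceil\log_2m\rceil+n^2\le d/2,\qquad R\big(1+4\lceil\log_2m\rceil+2k^2\big)\le B.\tag{2}
$$

Put

$$
G=\lfloor m/3\rfloor,\quad J=m-2G,\quad r=\lfloor d/4\rfloor,\quad\omega=\frac1{8R},\quad\rho=2^{-k}\binom k{k/2}\ge\frac1{\sqrt{2k}}.
$$

Then $G\ge m/5$, $J\ge m/3\ge G$ and $Jr\ge md/15$. In Variant II we define $\alpha=G/m$.

For a $k$-subset $S\subseteq[n]$ and uniform $z\in\{\pm1\}^n$, let

$$
\chi_S(z)=\prod_{l\in S}z_l,\qquad E_S=\Big\{z:\sum_{l\in S}z_l=0\Big\}.
$$

The event $E_S$ has probability $\rho$, and $\chi_S=1$ on it because $k/2$ is even. Any other $k$-subset $S'$ contains a coordinate outside $S$. Hence

$$
\mathbb E[\chi_{S'}\mid E_S]=\mathbf 1(S'=S).\tag{3}
$$

**Calibration.** Define $l(t)=(1-\rho)\log2+\rho t$ and

$$
v=\frac{2\omega}3\,l(R/2)-\frac{\omega\rho R\gamma}4,\qquad
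\zeta=\begin{cases}\omega\rho\,\dfrac{(1-\alpha)/m+\alpha/3}{(1-\alpha)J/m+\alpha/2}&\text{in Variant I},\\[2ex]\omega\rho\,\dfrac{5G}{6J}&\text{in Variant II}.\end{cases}
$$

Then $0<\zeta\le\omega\rho$, and

$$
\omega\Big[\tfrac23(1-\rho)\log2+\tfrac14\rho R\Big]\ \le\ v\ \le\ \frac{\omega R}3=\frac1{24}.\tag{4}
$$

We claim that there are $\theta,\kappa\in(0,1)$ for which the convex function $\Gamma(t)=\theta\log(1+e^{-\kappa t})$ satisfies

$$
\Gamma(R/2)=v,\qquad\Gamma'(R/2)=-\zeta.\tag{5}
$$

The continuous function $x\mapsto x/[(1+e^x)\log(1+e^{-x})]$ vanishes at 0 and is at least $3/(1+e^{-3})>2$ at 3. By (4), $R\zeta/(2v)\in(0,2]$, so the function takes this value at some $x\in(0,3)$. Set $\kappa=2x/R$ and $\theta=v/\log(1+e^{-x})$. These satisfy (5), and $\theta<1$ because $\log(1+e^{-3})>1/24$.

**Distributions.** The classes are *targets* $\mathsf T_g$ and *partners* $\mathsf P_g$ for $g\in[G]$, and *competitors* $\mathsf C_j$ for $j\in[J]$.

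A distribution $D^h$ is specified by functions $h_{g,j,i}:\{\pm1\}^n\to[-1/3,1/3]$, for $g\in[G]$, $j\in[J]$ and $i\in[r]$. In Variant II we require them not to depend on $g$. We list the points with unnormalized masses.

- *Shared points* are tuples $(g,j,i,s,z)$ with $s\in\{\pm1\}$ and $z\in\{\pm1\}^n$. For each $g$ they have total mass $\omega$, spread uniformly. The label is $\mathsf T_g$ with probability $2/3+s\,h_{g,j,i}(z)$, and $\mathsf P_g$ otherwise.
- The *competitor point* $x_j$ has mass $\theta$ and label $\mathsf C_j$.
- The *private point* $o_y$ has label $y$. Its mass brings the total mass of class $y$ to 1, except that partners in Variant II are brought to 2.

The terms $s\,h$ cancel when summed over $s$, so neither the marginal nor the priors depend on $h$. The priors are equal in Variant I and within a factor 2 in Variant II. Each point has at most two possible labels.

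**Features.** Associate the classes $\mathsf T_g,\mathsf P_g,\mathsf C_j$ with the shared point $(g,j,i,s,z)$. Associate $\mathsf T_1,\mathsf C_j$ with $x_j$, and $y$ with $o_y$. The three *tags* of a point are the indices of its associated target, partner and competitor, with 0 for a missing type.

The features are:

- the constant 1 and the binary digits of the three tags;
- the digits of $g$ and all products $z_lz_{l'}$ on shared points, each set to zero elsewhere;
- $2r$ features $u_{i,s}$. On shared points, $u_{i,s}$ indicates that the point has coordinates $(i,s)$. It equals $\kappa/(2r)$ on competitor points and 0 on private points.

By (2) there are at most $d$ features, and we pad with zeros. The feature $z_1z_1$ is the indicator of the shared points.

**Student classes.** Fix $g^*\in[G]$ and a $k$-subset $S$. Let $\mathrm{Ham}$ denote the Hamming distance between binary expansions. Define $w_y(x)$ to be the Hamming distance between the index of class $y$ and the tag of $x$ of the same type. When $y$ is a competitor and $x$ is shared, add

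$$
\mathrm{Ham}(g,g^*)+\Big(\sum_{l\in S}z_l\Big)^2 .
$$

In Variant II omit the first summand, so that $g^*$ plays no role.

Each $w_y$ is a linear combination of the features and takes integer values in $[0,\,2\lceil\log_2m\rceil+k^2]$. The class $\mathcal F_{g^*,S}$ consists of the scorers

$$
f_y=-2c_yw_y\quad\text{for targets and partners},
$$

$$
f_{\mathsf C_j}=-2c_{\mathsf C_j}w_{\mathsf C_j}+\sum_{i,s}W_{j,i,s}\,u_{i,s},
$$

with all $c_y,W_{j,i,s}\in[-R,R]$. It is compact and convex, and lies in $V_B$ by (2).

Fix one parameterization of each $f$ in the class, and define

$$
\hat\sigma_{j,i}(f)=\frac{W_{j,i,-}-W_{j,i,+}}{2R}\in[-1,1],\qquad\bar h_{j,i}=\mathbb E[h_{g^*,j,i}\mid E_S].
$$

For arrays indexed by $[J]\times[r]$, let $\langle\cdot,\cdot\rangle$ be the average of the entrywise products. The next lemma shows that a near-optimal student must guess the signs of $\bar h$.

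**Lemma 5.** *Let $L$ be the objective of the chosen variant under $D^h$. Let $\sigma\in\{\pm1\}^{J\times r}$, and let $\beta$ be the average of $|\bar h_{j,i}-\gamma\sigma_{j,i}|$. Every $f\in\mathcal F_{g^*,S}$ satisfies*

$$
L(f)-\min_{\mathcal F_{g^*,S}}L\ \ge\ \frac{\alpha\rho}{64}\Big[\gamma\big(1-4\langle\sigma,\hat\sigma(f)\rangle\big)-6\beta\Big]-me^{-R/4}.
$$

*Proof.* **Step 1: a reduced loss.** Call $y$ *open* at $x$ if $w_y(x)=0$. Every possible label of $x$ is open, and the logits of open classes do not depend on the $c_y$. Call a shared point *active* if its competitor is open. This means that $z\in E_S$ and, in Variant I, that $g=g^*$.

Define the *reduced loss* to be:

- $W_{j,i,s}$ at an active point;
- $\log2$ at any other shared point;
- $\log(1+e^{-\kappa t_j})$ at $x_j$, where $t_j=\frac1{2r}\sum_{i,s}W_{j,i,s}$;
- 0 at a private point.

It is obtained by deleting terms from the sum inside $A$, so it never exceeds the true loss.

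Now suppose that all $c_y=R$ and all $W_{j,i,s}\ge R/4$. Then open logits are nonnegative and all other logits are at most $-R$. Each deleted term is at most $e^{-R/4}$ times the retained sum. In this case the true loss exceeds the reduced loss by at most $me^{-R/4}$.

**Step 2: per-class losses.** Let $t$ be the average of the $t_j$, and put $Q=-R\langle\bar h,\hat\sigma\rangle$. In Variant I, the reduced per-class losses are

$$
\bar\phi_{\mathsf T_{g^*}}=\frac{2\omega}3l(t)+\omega\rho Q,\qquad
\bar\phi_{\mathsf P_{g^*}}=\frac{\omega}3l(t)-\omega\rho Q,\qquad
\bar\phi_{\mathsf C_j}=\Gamma(t_j).\tag{6}
$$

The other targets and partners have reduced losses $\frac{2\omega}3\log2$ and $\frac\omega3\log2$.

In Variant II, (6) holds for every $g$, except that the partner's loss is halved.

**Step 3: a lower bound for every student.** In Variant I, let $\lambda$ put weight $1/2$ on $\mathsf T_{g^*}$ and $1/(2J)$ on each competitor. Define

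$$
\Phi(W)=\sum_y\Big(\frac{1-\alpha}m+\alpha\lambda_y\Big)\bar\phi_y .
$$

In Variant II define $\Phi(W)=\frac1m\sum_y\bar\phi_y$. In both cases $L(f)\ge\Phi(W)$, and the coefficient of $Q$ in $\Phi$ is $\alpha\omega\rho/2$.

The targets and partners give $t$ the coefficient $\omega\rho[(1-\alpha)/m+\alpha/3]$ in Variant I, and $5G\omega\rho/(6m)$ in Variant II. In both cases this is $\zeta$ times the total weight on the competitors.

By convexity and (5), $\Gamma(t_j)\ge v-\zeta(t_j-R/2)$. The terms in $t$ therefore cancel, giving

$$
\Phi(W)\ \ge\ \Phi_0+\tfrac12\alpha\omega\rho Q,\tag{7}
$$

where $\Phi_0$ is the value at $W\equiv R/2$. Equality holds whenever all $t_j=R/2$. Consequently,

$$
L(f)\ \ge\ \Phi_0-\tfrac12\alpha\omega\rho R\big(\gamma\langle\sigma,\hat\sigma(f)\rangle+\beta\big).\tag{8}
$$

**Step 4: a good student.** Let $f^*$ have $c_y=R$ and $W_{j,i,s}=R/2-s\sigma_{j,i}R/4$. For these parameters all $t_j=R/2$, and $|Q+R\gamma/4|\le R\beta/4$. We claim that

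$$
L(f^*)\ \le\ \Phi_0-\tfrac18\alpha\omega\rho R\gamma+\tfrac14\alpha\omega\rho R\beta+me^{-R/4}.\tag{9}
$$

In Variant II this follows from Step 1 and equality in (7).

In Variant I, first substitute $Q=-R\gamma/4$ in (6). Then $\mathsf T_{g^*}$ and every competitor have reduced loss $v$. The partner $\mathsf P_{g^*}$ has reduced loss at most $\omega[\frac13(1-\rho)\log2+\rho R/4]$, and each remaining class has at most $\frac{2\omega}3\log2$. Both quantities are at most $v$ by (4).

Thus $\lambda$ is supported on worst classes. The trade-off objective of these reduced losses therefore equals $\Phi_0-\alpha\omega\rho R\gamma/8$.

Restoring the actual $Q$ moves two losses by opposite amounts of size at most $\omega\rho R\beta/4$. The average is unchanged, and the maximum moves by at most that amount. Step 1 now gives (9).

Subtracting (9) from (8) and using $\omega R=1/8$ proves the lemma. ∎

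### A.4 Proof of Theorem 3

We first record the standard information argument for indexing problems, in a form that allows advice.

**Lemma 6.** *Let $\sigma^1,\dots,\sigma^P$ be independent uniform arrays in $\{\pm1\}^{J\times r}$, and let $M$ satisfy $I(\sigma^1,\dots,\sigma^P;M)\le b'\log2$. For each $e\in[P]$, let $\hat\sigma^e\in[-1,1]^{J\times r}$ be a function of $M$ and an arbitrary $a$-bit random variable $M_e$. Then*

$$
\frac1P\sum_e\mathbb E\langle\sigma^e,\hat\sigma^e\rangle\le\sqrt{\frac{2(b'/P+a)}{Jr}} .
$$

*Proof.* Mutual information is superadditive over independent variables. Applying this within each array and then across arrays gives

$$
\sum_{e,j,i}I(\sigma^e_{j,i};M,M_e)\le\sum_e\big[I(\sigma^e;M)+a\log2\big]\le(b'+Pa)\log2 .
$$

For a uniform sign $s$ and any variable $Y$, Pinsker's and Jensen's inequalities give $\mathbb E\big|\mathbb E[s\mid Y]\big|\le\sqrt{2I(s;Y)}$. This bounds the correlation of $s$ with any $[-1,1]$-valued function of $Y$. Average over $(e,j,i)$ and apply Jensen's inequality again. ∎

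**Choice of parameters.** Use Variant I for part (i) and Variant II for part (ii). Take

$$
k=R=4\Lambda,\qquad n=8\Lambda,\qquad K=\Big\lfloor\Big(\frac{\alpha}{20000\,\Lambda\varepsilon}\Big)^2\Big\rfloor,\qquad\gamma=\frac1{12\sqrt{K\Lambda}} .
$$

For large enough $C$, condition (2) holds and $K\ge1$. Also $me^{-R/4}\le\varepsilon$ and $K\le4^\Lambda\le\binom nk$. Fix a collection $\mathcal S$ of $K$ distinct $k$-subsets of $[n]$.

**A random distribution.** In Variant I, draw an independent uniform sign array $\sigma^{g,S}$ for each $(g,S)\in[G]\times\mathcal S$. In Variant II, draw one for each $S$ and use it for all $g$. The number of independent arrays is $P=GK$ or $P=K$, respectively.

Let $h_{g,j,i}(z)$ be the result of clipping

$$
Y_{g,j,i}(z)=\gamma\sum_{S\in\mathcal S}\sigma^{g,S}_{j,i}\chi_S(z)
$$

to $[-1/3,1/3]$. By (3), the mean of $Y_{g,j,i}$ on $E_S$ is exactly $\gamma\sigma^{g,S}_{j,i}$.

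For fixed $z$ and $t\ge1/3$, Hoeffding's inequality gives

$$
\Pr(|Y_{g,j,i}(z)|>t)\le2e^{-72\Lambda t^2}\le2e^{-24\Lambda t}.
$$

Integrating over $t\ge1/3$ shows that the expected clipping error is at most $e^{-8\Lambda}/(12\Lambda)$. This is at most $\gamma/24$, because $\sqrt K\le2^\Lambda$. So when Lemma 5 is applied to $\mathcal F_{g,S}$ and $\sigma^{g,S}$,

$$
\mathbb E\beta\le\gamma/24 .\tag{10}
$$

**What the student knows.** Let $M$ consist of the shared randomness, the validation sample and the encoder's message. It does not depend on which student class is revealed.

The shared randomness and the validation inputs are independent of the signs. Given its input, each validation label has at most two possible values. Hence $M$ carries at most $(b+n^{\rm val})\log2$ nats about the signs.

Suppose that $a\le md/4000$ and $b+n^{\rm val}\le P\,md/4000$. Reveal one of the $P$ student classes uniformly at random, and let $\sigma$ be its array. Lemma 6 and $Jr\ge md/15$ give

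$$
\mathbb E\langle\sigma,\hat\sigma(f)\rangle\le\sqrt{30/2000}<1/8 .
$$

By Lemma 5 and (10), the expected excess is at least

$$
\frac{\alpha\rho\gamma}{256}-\varepsilon\ \ge\ \frac{\alpha}{8700\,\Lambda\sqrt K}-\varepsilon\ >\ \varepsilon .
$$

Some fixed distribution and student class therefore have expected excess above $\varepsilon$.

It follows that a protocol with excess at most $\varepsilon$ and $a\le md/4000$ has $b+n^{\rm val}>P\,md/4000$. Finally,

$$
K\ge\frac12\Big(\frac{\alpha}{20000\,\Lambda\varepsilon}\Big)^2 .
$$

Part (i) follows from $P=GK\ge mK/5$. Part (ii) follows from $P=K$ and $\alpha\ge1/5$. ∎

### A.5 Proof of Theorem 4

Use Variant I with $\alpha=1$ for $L^{\rm rob}$, and Variant II for $L^{\rm bal}$. Take $\gamma=1/3$ and $R=4\log(10^4mk)$. Condition (2) holds for large enough $C$.

Draw a uniform $k$-subset $S\subseteq[n]$ and an independent uniform array $\sigma$. Set $h_{g,j,i}=\sigma_{j,i}\chi_S/3$, and let the student class be $\mathcal F_{1,S}$. In Lemma 5 we then have $\beta=0$.

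Let $D^0$ be the distribution with $h=0$. For a query $F:\mathcal X\times[m]\to[-1,1]$,

$$
\mathbb E_{D^h}F-\mathbb E_{D^0}F=\frac1{Jr}\sum_{j,i}\sigma_{j,i}\,\mathbb E_z[\chi_S(z)F_{j,i}(z)].
$$

Here $F_{j,i}(z)$ is the total probability of the shared points times the average, over $g$ and $s$, of

$$
\tfrac s3\big[F(x,\mathsf T_g)-F(x,\mathsf P_g)\big],\qquad x=(g,j,i,s,z).
$$

In particular $|F_{j,i}|\le1$. The Cauchy–Schwarz inequality and Parseval's identity give

$$
\sum_S\max_\sigma\big(\mathbb E_{D^h}F-\mathbb E_{D^0}F\big)^2\le1 .
$$

Say that $F$ *exposes* $S$ if the absolute difference exceeds $\tau$ for some $\sigma$. Each query exposes at most $\tau^{-2}$ sets.

Let the oracle answer $\mathbb E_{D^0}F$ whenever that answer is valid, and the true mean otherwise. Compare the protocol with a *null run*, in which the encoder always receives $\mathbb E_{D^0}F$. Given the shared randomness, the null run's queries and message are fixed. The two runs coincide unless one of those queries exposes $S$. If $q/\tau^2<\binom nk/32$, this has probability below $1/32$.

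In the null run, only the validation labels and the advice carry information about $\sigma$. If $n^{\rm val}+a\le md/8000$, then Lemma 6, applied with $P=1$ conditionally on $S$, bounds the expected correlation by $1/16$. Correlations lie in $[-1,1]$, so in the actual run

$$
\mathbb E\langle\sigma,\hat\sigma(f)\rangle\le\frac1{16}+\frac2{32}=\frac18 .
$$

Since $\alpha\ge1/5$, Lemma 5 gives expected excess at least

$$
\frac{\alpha\rho}{384}-me^{-R/4}\ \ge\ \frac1{1920\sqrt{2k}}-\frac1{10^4k}\ >\ \frac1{10^4\sqrt k}.
$$

The theorem follows with $c=10^{-4}$. ∎
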